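# NESTED LOOKAHEAD SPENDS GRADIENT ACCURACY OPTIMALLY AMONG DETERMINISTIC METHODS ON NON-CONVEX FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lookahead corrects many fast steps with an occasional slow one. This suggests correcting many crude gradients with a few accurate ones, and we determine how far that idea can go. We consider non-convex functions with Lipschitz gradient and Hessian, and gradients with worst-case errors whose tolerance the method chooses. Suppose at most $N_i$ queries may be more accurate than the $i$th threshold of a geometric scale. We prove that a deterministic, dimension-free method can find an $\epsilon$-stationary point if and only if, up to universal constants, $\sum_i(n_i/N_i)^2\lesssim1$, for explicit numbers $n_i$. Every such budget is met by a nested variant of Lookahead with slow momentum. The inequality gives the optimal deterministic cost, within constant factors, for every doubling price of accuracy. It also shows that no deterministic method is optimal at all accuracies at once.

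***Index Terms***— Lookahead optimizer, inexact gradients, non-convex optimization, oracle complexity.

## 1. INTRODUCTION

Training a large model leads to a problem of the form

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is not convex. The usual goal is an $\epsilon$-stationary point, meaning one with $\|\nabla f(x)\|\le\epsilon$. Exact gradients are rarely available. Accuracy has to be bought, with larger batches, longer number formats or more rounds of averaging between agents. We model this by an oracle that receives a point $x$ and a tolerance $s>0$, and returns any vector $g(x;s)$ such that

$$\|g(x;s)-\nabla f(x)\|\le s.\tag{2}$$

The Lookahead optimizer [1] keeps a fast model $x$ and a slow model $z$. Wang et al. [2] proved that it converges on smooth non-convex functions by treating the two models as agents and following their mixture $\alpha x+(1-\alpha)z$. In that description the slow agent computes nothing, and the rate is that of SGD. They close by pointing to slow momentum [3] and to implementations based on approximate averaging. Since the slow agent acts rarely, it could afford a far better gradient than the fast one. This raises the question we study: which combinations of accurate and crude gradients are enough to solve (1)?

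The case of exact gradients is settled. With Lipschitz gradient and Hessian, order $\epsilon^{-7/4}$ queries are sufficient [4, 5] and necessary [6, 7], while order $\epsilon^{-3/2}$ is the complexity when Hessians are available [8, 9]. Adil et al. [10] trade gradients against approximate Hessians. Variable accuracy has been studied for linear systems [11, 12] and inverse problems [13]. Paing and Jacot [14] obtain optimal costs for convex objectives under steep prices, and ask about the non-convex case.

Our contribution is to characterize all feasible budgets. Let $f$ have an $L$-Lipschitz gradient, a $\rho$-Lipschitz Hessian and initial gap at most $\Delta$. Take thresholds $s_i=16^{-i}L^2/\rho$, down to a constant multiple of $\epsilon$, and allow $N_i$ queries with tolerance below $s_i$. For deterministic, dimension-free methods and small $\epsilon$, we show that the budget is sufficient if and only if, up to universal constants,

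$$\sum_i\Big(\frac{n_i}{N_i}\Big)^2\lesssim1,\qquad n_i:=\frac{\Delta\rho^{1/2}s_i^{1/4}}{\epsilon^{7/4}}.\tag{3}$$

Each threshold alone requires only $N_i\gtrsim n_i$, so one might expect a maximum in (3). The sum says that the accuracy levels draw on one shared resource, as code lengths do in Kraft's inequality. In our algorithm this resource is the product of the slow step sizes, which has to stay bounded away from zero. The lower bound shows that every deterministic method pays the same amount. It cannot be obtained from separate bounds at each accuracy, and we prove it with a function that exploits all accuracy levels together.

## 2. THE NESTED LOOKAHEAD OPTIMIZER

Algorithm 1 changes Lookahead in two ways. First, the slow agent holds an accurate gradient $\hat g\approx\nabla f(z)$. The gradient at the mixture $z+u=\alpha x+(1-\alpha)z$ is then estimated by the same mixture of the two agents' gradients, $\hat g+\alpha(g(x;s)-\hat g)$. Second, the inner loops are nested, as in [15], and each layer has its own tolerance and slow momentum.

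The parameters are a depth $J$ and positive weights $\delta_0,\dots,\delta_J$ with

$$\sum_{j=0}^J\delta_j\le\frac15,\qquad\delta_{j-1}\ge\frac56\,\delta_j,\qquad\delta_J=\frac1{60}.\tag{4}$$

We let $J$ be the least integer with $16^{J-1}\ge L^2/(\rho\epsilon)$, and set

$$\gamma=\frac1{4L},\quad\beta_j=1-2\sum_{i<j}\delta_i,\quad\eta_j=\Big(\frac{2\delta_j}{25}\Big)^2\frac{L^2}{16^j\rho},\quad\ell=\frac{4L}{4^J},\quad r=\frac{\delta_J\ell}{\rho}.\tag{5}$$

By (4), $\beta_j\ge3/5$ and the tolerances $\eta_j$ decrease with $j$. Layer $j$ uses the oracle through

$$\mathcal A_j(u)=\gamma\alpha\big[g(z+u/\alpha;\eta_j)-\hat g\big],\qquad\alpha=\frac{\|u\|}{2\sqrt{\eta_j/\rho}},\tag{6}$$

with $\mathcal A_j(0)=0$. A cruder layer thus places its fast model farther from $z$, where the change in the gradient stands out against the error.

---

**Algorithm 1:** Nested Lookahead with slow momentum

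**Input:** initial slow model $z$; parameters (4) and (5).

**repeat**

1. Compute the slow gradient $\hat g\leftarrow g(z;\eta_J)$.
2. Set $(u,U)\leftarrow\mathrm{Run}(J,\gamma\hat g,0)$ and $\bar u\leftarrow U/2^J$.
3. If $\|g(z+\bar u;\eta_J)\|\le\epsilon-\eta_J$, **return** $z+\bar u$.
4. Update $z\leftarrow z+\vartheta u$, where $|\vartheta|=r/\max\{r,\|u\|,\|\bar u\|\}$ and $\vartheta\langle\hat g,u\rangle\le0$.

**procedure** $\mathrm{Run}(j,b,b')$

1. If $j=0$, set $u=-(b+b'/2)$ and **return** $(u,u/2)$. Otherwise set $h=2^{j-1}$.
2. $(u_1,U_1)\leftarrow\mathrm{Run}(j-1,b,b')$.
3. Slow momentum: $v\leftarrow-\beta_j\big[hb+h^2b'/2+\mathcal A_j(U_1)\big]$.
4. $(u_2,U_2)\leftarrow\mathrm{Run}\big(j-1,\;b+hb'+\mathcal A_j(u_1),\;b'+\mathcal A_j(v)\big)$.
5. **Return** $\big(u_1+hv+u_2,\;U_1+hu_1+h^2v/2+U_2\big)$.

---

Layer $0$ takes a gradient step. Gradients that enter the momentum of layer $j-1$ with weight $\beta_{j-1}$ are retained by layer $j$ with weight $\beta_j$. This is a Lookahead step of size $\beta_j/\beta_{j-1}$ applied to the momentum. A larger $\delta_j$ means a stronger pull back, and in return it permits a cruder tolerance $\eta_j$.

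The recursion is related to multiple time stepping in molecular dynamics [16]. The outer loop follows the restart-and-average pattern of [5].

## 3. CONVERGENCE ANALYSIS

We view each call to Run as tracing a path in a quadratic landscape. Fix the slow model $z$, and let $A=\gamma\nabla^2f(z)$, so that $\|A\|\le1/4$. The matrix $A$ need not be positive semidefinite.

To $\mathrm{Run}(j,b,b')$ we attach a piecewise linear path $u(t)$ on $[0,2^j]$. For $j=0$, let $u(t)=-t(b+b'/2)$. For $j\ge1$, let $u_1(\cdot)$ and $u_2(\cdot)$ be the paths of the two recursive calls, and put

$$u(t)=u_1(t),\qquad u(h+t)=u_1(h)+tv+u_2(t),\qquad0\le t\le h.\tag{7}$$

By induction, the call returns the endpoint and the integral of its path. We track the accumulated gradient, the work and the speed:

$$S=\int_0^{2^j}\!(b+tb'+Au)\,dt,\quad W=\int_0^{2^j}\!\langle b+tb'+Au,\dot u\rangle\,dt,\quad P=2^{-j}\max_t\|u(t)\|.\tag{8}$$

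The upper bound follows from one inequality among these quantities, which passes from each layer to the next.

### 3.1. Main Results

We assume that the initial point is $0$, that $f(0)-\inf f\le\Delta$, and that for all $x,y$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|.\tag{9}$$

The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $\epsilon$ is small enough that

$$\kappa:=\frac{L^2}{\rho\epsilon}\ge C_0,\qquad n_*:=\frac{\Delta\rho^{1/2}}{\epsilon^{3/2}}\ge C_0,\tag{10}$$

where $C_0\ge1$ is a universal constant fixed in the proof of Theorem 2. Let $s_i=16^{-i}L^2/\rho$ for $0\le i\le I$, where $I$ is the largest index with $s_I\ge C_0\epsilon$. Then $I+1\asymp\log\kappa$, and the numbers in (3) are $n_i=n_*(s_i/\epsilon)^{1/4}$. All proofs are in Section 3.2.

**Theorem 1** (Budgets met by nested Lookahead). *Let $w_0,\dots,w_I>0$ have sum at most one. There are weights (4) for which, under (2), (9) and (10), Algorithm 1 returns an $\epsilon$-stationary point. All its tolerances lie in $[c\epsilon,s_0)$, and for every $i\le I$ it makes at most*

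$$C\,n_i/\sqrt{w_i}\tag{11}$$

*queries with tolerance below $s_i$.*

For the converse, a *deterministic method* may choose each query point, each tolerance and its output as arbitrary functions of the earlier answers. We require it to be *dimension-free*: it is defined for every $d$, and its total number of queries has a bound that does not depend on $d$. That bound may be arbitrarily large.

**Theorem 2** (Lower bound at all accuracies jointly). *Assume (10), and let $0\le p_0\le\dots\le p_I$. Charge a query $p_i$, where $i\le I$ is the largest index such that its tolerance is below $s_i$. Queries with tolerance at least $s_0$ are free. For every deterministic, dimension-free method there are a dimension, a function satisfying (9) with gap at most $\Delta$, and answers satisfying (2), such that either the output is not $\epsilon$-stationary or the total charge is at least*

$$c\,\Big(\sum_{i=0}^I(n_ip_i)^{2/3}\Big)^{3/2}.\tag{12}$$

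The two theorems match, whether accuracy is rationed or priced.

**Theorem 3** (Feasible budgets and optimal cost). *Assume (2), (9) and (10), and consider deterministic, dimension-free methods that always return an $\epsilon$-stationary point.*

*(a) Let $N_0,\dots,N_I>0$, allow at most $N_i$ queries with tolerance below $s_i$, and put $\mathcal K=\sum_i(n_i/N_i)^2$. If $\mathcal K\le c$, then Algorithm 1 meets the budget. If $\mathcal K\ge C$, then no such method does.*

*(b) Let a query with tolerance $s$ cost $p(s)>0$, where $p$ is non-increasing and $p(s/2)\le Dp(s)$. Up to factors depending only on $D$, the least worst-case total cost is*

$$\Big(\sum_{i=0}^I\big(n_i\,p(s_i)\big)^{2/3}\Big)^{3/2},\tag{13}$$

*and Algorithm 1 attains it.*

Taking $w_0=w_I=1/3$ in Theorem 1 shows that two classical bounds can be met together. The total number of queries is $O(n_0)=O(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4})$, which is optimal even for exact gradients. Only $O(n_*)$ of them have tolerance of order $\epsilon$, and this is the iteration count of the cubic Newton method.

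The intermediate bounds cannot all be met as well. By part (a), the least possible value of $\max_iN_i/n_i$ is $\Theta(\sqrt{\log\kappa})$.

For a price $p(s)=(s_0/s)^k$ with fixed $k\ge0$, the optimal cost (13) is of order

$$n_0\ \ \text{if }k<\tfrac14,\qquad n_0\log^{3/2}\kappa\ \ \text{if }k=\tfrac14,\qquad n_*\kappa^k\ \ \text{if }k>\tfrac14.\tag{14}$$

In comparison, making $n_0$ queries at tolerance $\epsilon$ costs $n_0\kappa^k$. For the price $1+\max\{0,\log(s_0/s)\}$, which models digits of precision or steps of a linearly convergent averaging routine, the optimal cost is $\Theta(n_0)$. The average price of a query then stays bounded as $\epsilon\to0$.

### 3.2. Proofs of Main Theorems

#### Proof of Theorem 1

The query in (6) is at distance $2\sqrt{\eta_j/\rho}$ from $z$. By (9), linearizing the gradient there causes an error of at most $2\eta_j$. The two oracle errors add at most $\eta_j+\eta_J\le2\eta_j$. Hence, with $h=2^{j-1}$,

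$$\|\mathcal A_j(u)-Au\|\le4\gamma\alpha\eta_j=2\gamma\sqrt{\rho\eta_j}\,\|u\|=\frac{\delta_j}{100\,h^2}\|u\|.\tag{15}$$

**An inequality for every layer.** We claim that each call at layer $j$ satisfies

$$W+\frac{\beta_j}2\|S\|^2+\delta_jP^2\le0.\tag{16}$$

For $j=0$, write $m=b+b'/2$. Then $P=\|m\|$,

$$W=-\|m\|^2+\tfrac12\langle m,Am\rangle\le-\tfrac78\|m\|^2,\qquad\|S\|=\|m-\tfrac12Am\|\le\tfrac98\|m\|.$$

Since $-\frac78+\frac{81}{128}+\frac15<0$, the claim holds.

Let $j\ge1$ and $\theta=\delta_j/100\le1/500$. Use subscripts $1$ and $2$ for the quantities (8) of the two recursive calls, each computed with its own arguments, and set

$$Z^2=\|S_1\|^2+\|S_2\|^2+P_1^2+P_2^2.$$

The three errors made at this layer are

$$e_0=\mathcal A_j(U_1)-AU_1,\quad e_1=Au_1(h)-\mathcal A_j(u_1(h)),\quad e_2=Av-\mathcal A_j(v).$$

Because $\|U_1\|\le h^2P_1$ and $\|u_1(h)\|\le hP_1$, inequality (15) gives

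$$\|e_0\|\le\theta P_1,\qquad h\|e_1\|\le\theta P_1,\qquad h^2\|e_2\|\le\theta\|v\|.\tag{17}$$

Moreover $v=-\beta_j(S_1+e_0)$, so $\|v\|\le\|S_1\|+\theta P_1\le1.01Z$.

On the second half of the path, the integrand of $S$ exceeds that of $S_2$ by $e(t)=e_1+te_2$. Put $\tilde S_2=S_2+\int_0^he\,dt$. By (17), $\|\tilde S_2-S_2\|\le2\theta Z$. From (7),

$$S=S_1+\tilde S_2,\qquad W=W_1+W_2+\langle\tilde S_2,v\rangle+\int_0^h\langle e,\dot u_2\rangle\,dt.$$

When we substitute $v$, the inner product of $S_1$ and $\tilde S_2$ cancels:

$$W+\frac{\beta_j}2\|S\|^2=W_1+W_2+\frac{\beta_j}2\big(\|S_1\|^2+\|\tilde S_2\|^2\big)-\beta_j\langle\tilde S_2,e_0\rangle+\int_0^h\langle e,\dot u_2\rangle\,dt.\tag{18}$$

Replacing $\|\tilde S_2\|^2$ by $\|S_2\|^2$ in (18) costs at most $(2\theta+2\theta^2)Z^2$. The term with $e_0$ is at most $(1+2\theta)\theta Z^2$. Integration by parts bounds the last term:

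$$\langle e(h),u_2(h)\rangle-\langle e_2,U_2\rangle\le\theta(P_1+2\|v\|)P_2\le3.02\,\theta Z^2.$$

These three contributions total at most $7\theta Z^2$. Applying (16) to both recursive calls and using $\beta_{j-1}-\beta_j=2\delta_{j-1}$, we obtain

$$W+\frac{\beta_j}2\|S\|^2\le(7\theta-\delta_{j-1})Z^2.\tag{19}$$

Next, (7) gives $2P\le P_1+P_2+\|v\|\le(1+\theta)P_1+P_2+\|S_1\|$. By Cauchy–Schwarz, $P^2\le0.76Z^2$. The left side of (16) is therefore at most $(0.83\,\delta_j-\delta_{j-1})Z^2$, which is non-positive by (4). This proves (16).

**Progress of the slow model.** Let $q(u)=\langle\hat g,u\rangle+\frac12\langle u,\nabla^2f(z)u\rangle$ and $R=\max\{\|u\|,\|\bar u\|\}$. For the outermost call,

$$W=\gamma q(u),\qquad S=\gamma2^J\nabla q(\bar u),\qquad P\ge R/2^J.$$

Since $\ell=1/(\gamma4^J)$, inequality (16) yields

$$q(u)\le-\frac{\|\nabla q(\bar u)\|^2}{4\ell}-\delta_J\ell R^2.\tag{20}$$

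Our parameters satisfy $\frac14\sqrt{\rho\epsilon}<\ell\le\sqrt{\rho\epsilon}$, $\rho r^2\le\epsilon/3600$ and $\eta_J=\rho r^2/2500$.

If the test in step 3 succeeds, the output is $\epsilon$-stationary by (2). Suppose that it fails. The choice of sign and the bound $|\vartheta|\le1$ ensure $q(\vartheta u)\le\vartheta^2q(u)$. There are two cases.

- If $R\ge r$, then (20) gives $q(\vartheta u)\le-\delta_J\ell r^2=-\rho r^3$.
- If $R<r$, then $|\vartheta|=1$ and $\|\nabla q(\bar u)\|\ge\epsilon-3\eta_J-\rho r^2/2\ge\epsilon/2$. Now (20) gives $q(\vartheta u)\le-\epsilon^2/(16\ell)\le-\rho r^3$.

In both cases $\|\vartheta u\|\le r$, so (9) implies

$$f(z+\vartheta u)-f(z)\le q(\vartheta u)+\eta_Jr+\frac{\rho r^3}6\le-\frac{\rho r^3}2.\tag{21}$$

As $r\ge\sqrt{\epsilon/\rho}/240$, there are at most $Cn_*$ outer iterations. Every tolerance lies in $[\eta_J,s_0)$, and $\eta_J\ge c\epsilon$.

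**Choice of the weights.** Let $j_i=\lfloor i+\log_4w_i\rfloor-5$, which is smaller than $J$, and define

$$\delta_j=\frac1{60}\Big[\big(\tfrac56\big)^{J-j}+\sum_{i:\,j_i\ge j}w_i\big(\tfrac56\big)^{j_i-j}\Big].\tag{22}$$

These weights satisfy (4). If $j_i\ge0$, then $\delta_{j_i}\ge w_i/60$, and so

$$\eta_{j_i}\ge(w_i/750)^2\,16^{-j_i}s_0\ge(1024/750)^2s_i\ge s_i.$$

Thus only layers $j>j_i$ use tolerances below $s_i$. This is also true, trivially, when $j_i<0$.

In one outer iteration, layer $j\ge1$ makes at most $3\cdot2^{J-j}$ queries and the outer loop makes two. Using $2^J\le4\kappa^{1/4}$, the number of queries with tolerance below $s_i$ is at most

$$5\cdot2^{J-j_i}\le C(s_i/\epsilon)^{1/4}/\sqrt{w_i}.$$

Multiplying by the number of outer iterations gives (11). ∎

#### Proof of Theorem 2

We use a resisting oracle [17] on the non-convex chain of Carmon et al. [9]. As in Zhou [6], each variable of that chain becomes a long convex block. As in Woodworth et al. [18], the links have bounded gradients so that they can be concealed.

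The new ingredient is a hierarchy of shortcuts. The coordinates discovered between two accurate queries are tied together by a term too weak for the intervening queries to detect. The method learns nothing early from these terms, yet their contributions to the stiffness of a block add up across all levels. A stiffer block can be made longer.

**Step 1: selecting levels.** We may assume $p_I>0$. Keep the first index with positive price, and then each index whose price is at least four times the last price kept. Since $n_{i+1}=n_i/2$, the kept indices carry a constant fraction of the sum in (12).

To the $j$th kept index $i$, assign a strength, a mass and a score:

$$\lambda_j=\sqrt{s_i/(C_0\epsilon)}\ge1,\qquad\mu_j=p_i/\Theta,\qquad a_j=(\lambda_j\mu_j^2)^{1/3}.$$

Starting from zero, define $B_j=\max\{a_j,\,B_{j-1}+a_j/120\}$. Choose the scale $\Theta>0$ so that the last $B_j$ equals one. That last value is at least $\sum_ja_j/120$, and $\sqrt{\lambda_j}=C_0^{-1/4}n_i/n_*$. Therefore

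$$n_*\Theta\ge c\,\Big(\sum_{i=0}^I(n_ip_i)^{2/3}\Big)^{3/2}.\tag{23}$$

Discard the levels before the last $j$ with $B_j=a_j$, and renumber the rest as $0,\dots,K$. Then $B_0=a_0$ and $B_K=1$. Also $\mu_j\le1$, because $a_j\le B_j\le1$. For $j\ge1$,

$$B_j=B_{j-1}+\frac{a_j}{120},\qquad a_j\le2B_{j-1},\qquad\mu_j\ge4\mu_{j-1},\qquad\lambda_j\le\frac{\lambda_{j-1}}4.\tag{24}$$

The *level* of a query is the largest $j$ such that its tolerance is below $C_0\epsilon\lambda_j^2$, or $-1$ if there is none. A query of level $j\ge0$ is charged at least $\Theta\mu_j$.

**Step 2: one block.** A block has sites $0,\dots,T$ with masses $m_k$. The entry and the exit have $m_0=m_T=1$. The interior masses form an arbitrary sequence from $\{\mu_0,\dots,\mu_K\}$ with total in $[1,2)$. Site $k$ carries a coordinate $y_k$, and we write $\xi_k=y_k/\sqrt{m_k}$.

Edge $k$ joins sites $k-1$ and $k$. It is a *level-$j$ cut* if $k=1$ or $m_k\ge\mu_j$. These cuts divide the interior sites into *level-$j$ segments*. Level-$0$ segments are single sites, and the partitions become coarser as $j$ grows.

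Let $\Pi_j$ be the orthogonal projection on $y$ that replaces $\xi$ by its mass-weighted mean on each level-$j$ segment and fixes the two end sites. For a level-$j$ segment $\mathcal S$ with $j\ge1$, let $\Pi_{j,\mathcal S}$ be the restriction of $\Pi_{j-1}-\Pi_j$ to $\mathcal S$. These are orthogonal projections with mutually orthogonal ranges.

Define $G_\lambda(v)=\lambda^3\big(\sqrt{1+\|v\|^2/\lambda^2}-1\big)$. It satisfies $\nabla G_\lambda(0)=0$, $\|\nabla G_\lambda\|\le\lambda^2$ and $\|\nabla^2G_\lambda\|\le\lambda$, and its Hessian is $C$-Lipschitz. The energy of the block is

$$E(y)=\sum_{k=1}^TG_{\lambda_0}\big(\sqrt{\mu_0}\,(\xi_k-\xi_{k-1})\big)+\sum_{j=1}^K\sum_{\mathcal S}G_{\lambda_j}(\Pi_{j,\mathcal S}\,y).\tag{25}$$

Let $Q$ be the same sum with each $G_\lambda(v)$ replaced by $\lambda\|v\|^2$.

**Step 3: the stiffness of all levels adds up.** We prove that, for every order of the interior masses,

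$$(\xi_l-\xi_0)^2\le6Q\qquad\text{for }1\le l\le T.\tag{26}$$

The argument bounds an effective resistance by constructing a flow, as in Thomson's principle [19].

Fix $l$ and consider only edges $1,\dots,l$. Let $\mathcal Z_j$ consist of the level-$j$ cuts among them, together with edge $l$. For $\psi\in\mathbb R^l$, define

$$\|\psi\|_j^2=\mu_j\sum_{k\in\mathcal Z_j}\psi_k^2+\sum_{k\notin\mathcal Z_j}m_k\psi_k^2,\qquad\mathcal D(\psi)=\sum_{k<l}\frac{(\psi_{k+1}-\psi_k)^2}{m_k}.$$

Also set

$$Q_j=\lambda_0\mu_0\sum_{k=1}^T(\xi_k-\xi_{k-1})^2+\sum_{i=1}^j\lambda_i\|y-\Pi_iy\|^2.$$

We show by induction on $j$ that, for every $\psi$,

$$2\sum_{k=1}^l\psi_k(\xi_k-\xi_{k-1})\le Q_j+\frac{\|\psi\|_j^2}{B_j^3}+\frac{\mathcal D(\psi)}{\lambda_j}.\tag{27}$$

For $j=0$ this is Young's inequality, since every edge is a cut and $B_0^3=\lambda_0\mu_0^2$.

For $j\ge1$, write $B=B_{j-1}$ and choose

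$$\theta=\frac{a_j}{20B}\le\frac1{10},\qquad\omega=\frac{\mu_j}{40\,\theta}\ge\mu_{j-1},\qquad\text{so that}\quad\lambda_j\omega^2=5\theta B^3.\tag{28}$$

Place edge $k$ at position $m_1+\dots+m_{k-1}$ on a line, and let $\chi_k=\min\{1,\operatorname{dist}(k,\mathcal Z_j)/\omega\}$. Split $\psi=\varphi+\tilde\psi$, where $\varphi_k=\theta\chi_k\psi_k$.

The part $\varphi$ vanishes on $\mathcal Z_j$. Between consecutive elements of $\mathcal Z_j$ we may therefore sum by parts and subtract from $\xi$ its mean on the corresponding level-$j$ segment. Young's inequality then gives

$$2\sum_k\varphi_k(\xi_k-\xi_{k-1})\le\lambda_j\|y-\Pi_jy\|^2+\mathcal D(\varphi)/\lambda_j.\tag{29}$$

To $\tilde\psi$ we apply (27) at level $j-1$. It remains to bound $\mathcal D(\varphi)$, $\mathcal D(\tilde\psi)$ and $\|\tilde\psi\|_{j-1}^2$.

Put $X=\sum_{k\notin\mathcal Z_j}m_k\psi_k^2$ and $Y=\sum_{k\in\mathcal Z_j}\psi_k^2$. Since $|\chi_{k+1}-\chi_k|\le\min\{1,m_k/\omega\}$,

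$$\sum_{k<l}\psi_k^2\,\frac{(\chi_{k+1}-\chi_k)^2}{m_k}\le\frac{X+\omega Y}{\omega^2}.$$

The product rule for differences now shows that

$$\mathcal D(\varphi)\le2\theta^2\mathcal D(\psi)+2\theta^2\frac{X+\omega Y}{\omega^2},\qquad\mathcal D(\tilde\psi)\le2\mathcal D(\psi)+2\theta^2\frac{X+\omega Y}{\omega^2}.$$

Using $\lambda_{j-1}\ge4\lambda_j$ and (28), we get

$$\frac{\mathcal D(\varphi)}{\lambda_j}+\frac{\mathcal D(\tilde\psi)}{\lambda_{j-1}}\le\Big(\frac12+2\theta^2\Big)\frac{\mathcal D(\psi)}{\lambda_j}+\frac{\theta(X+\omega Y)}{2B^3}.\tag{30}$$

Call an edge $k\notin\mathcal Z_j$ *near* if $\chi_k<1$, and assign it to a nearest $k'\in\mathcal Z_j$. The edges assigned to $k'$ from one side form a group whose masses $m_k$ total at most $\omega+\mu_{j-1}\le2\omega$. By Cauchy–Schwarz, each edge of the group satisfies

$$\psi_k^2\le2\psi_{k'}^2+2\omega\mathcal D',$$

where $\mathcal D'$ is the part of $\mathcal D(\psi)$ between $k'$ and the farthest edge of the group. These parts are disjoint for different groups, so

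$$\sum_{k\text{ near}}m_k\psi_k^2\le8\omega Y+4\omega^2\mathcal D(\psi).$$

We have $\tilde\psi_k^2\le\psi_k^2$ on every edge, and $\tilde\psi_k^2\le(1-\theta)\psi_k^2$ where $\chi_k=1$. Edges in $\mathcal Z_{j-1}\setminus\mathcal Z_j$ have $m_k=\mu_{j-1}$. It follows that

$$\|\tilde\psi\|_{j-1}^2\le\mu_{j-1}Y+(1-\theta)X+8\theta\omega Y+4\theta\omega^2\mathcal D(\psi).\tag{31}$$

Divide (31) by $B^3$ and add (30). By (24) and (28), the result is at most

$$\frac{(1-\frac\theta2)X+(\frac14+\frac{17}{80})\mu_jY}{B^3}+\Big(\frac12+22\theta^2\Big)\frac{\mathcal D(\psi)}{\lambda_j}\le\frac{1-\frac\theta2}{B^3}\|\psi\|_j^2+\frac{\mathcal D(\psi)}{\lambda_j}.$$

Finally, $B_j=B(1+\theta/6)$ and $(1+\theta/6)^{-3}\ge1-\theta/2$. Together with (29), this proves (27).

Now take $j=K$ and a constant $\psi$, and optimize the constant. Since $B_K=1$ and $\|\mathbf 1\|_K^2\le4$, we find $(\xi_l-\xi_0)^2\le4Q_K$. Moreover,

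$$\|y-\Pi_jy\|^2=\sum_{i=1}^j\sum_{\mathcal S}\|\Pi_{i,\mathcal S}\,y\|^2,\qquad\sum_{j\ge i}\lambda_j\le\tfrac43\lambda_i.$$

Hence $Q_K\le\frac43Q$, and (26) follows.

**Step 4: joining the blocks.** Let $\Phi$ be the standard normal distribution function. Let $\Psi$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, with $0\le\Psi'\le3$. Following [9], put

$$\Upsilon(t,t')=\Psi(-t)\Phi(-t')-\Psi(t)\Phi(t').$$

Then $|\Upsilon|\le1$, $-3\le\partial_1\Upsilon\le0$, $\partial_2\Upsilon=-\Psi(|t|)\Phi'(t')$ and $\nabla\Upsilon(0,0)=0$.

Take $M$ blocks with energies $E_\nu$, entry coordinates $y_\nu^{\rm in}$ and exit coordinates $y_\nu^{\rm out}$. With $y_0^{\rm out}:=1$, define

$$F(y)=\sum_{\nu=1}^M\big[\Upsilon(y_{\nu-1}^{\rm out},y_\nu^{\rm in})+75E_\nu(y)\big].\tag{32}$$

We have $F(0)-\inf F\le M$.

Each edge term and each $\Upsilon$ term depends on at most two consecutive coordinates, through a linear map of norm at most $\sqrt2$. These terms split into two families, each with disjoint supports. The segment terms form a third family, acting on mutually orthogonal subspaces. Within each family the Hessian is block diagonal. Hence $\|\nabla^2F\|\le C_1\lambda_0$ and $\nabla^2F$ is $C_1$-Lipschitz, for a universal $C_1$. In particular, $C_1$ does not depend on the number of levels or on $C_0$.

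We claim that

$$y_M^{\rm out}=0\quad\Longrightarrow\quad\|\nabla F(y)\|>1/40.\tag{33}$$

We may assume $\|\nabla F(y)\|\le1$. Let $\nu$ be the first block with $|y_\nu^{\rm out}|<1$, and work in its coordinates. The bounds on $\nabla\Upsilon$ give $75\|\nabla E_\nu\|\le5$.

The energy $E_\nu$ is invariant along the vector $e=(\sqrt{m_k})_k$, whose norm is at most $2$. Also, for $\lambda\ge1$,

$$\langle\nabla G_\lambda(v),v\rangle\ge\frac{\lambda\|v\|^2}{\sqrt{1+\lambda\|v\|^2}}.$$

Combining these facts with (26),

$$\frac Q{\sqrt{1+Q}}\le\langle\nabla E_\nu,\,y-\xi_0e\rangle\le\frac1{15}\sqrt{24Q}\le\frac{\sqrt Q}3.$$

Thus $Q\le1/8$, and (26) gives $|y_\nu^{\rm in}|<2$. Since $|y_{\nu-1}^{\rm out}|\ge1$ and $\partial_1\Upsilon\le0$, we conclude that

$$\langle\nabla F,e\rangle\le-\Phi'(2)<-1/20.$$

This proves (33).

**Step 5: answering the queries.** Let $\zeta=\sqrt{40C_1\epsilon/\rho}$ and $M=\lfloor\Delta/(40\epsilon\zeta)\rfloor$. The hard function is

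$$f(x)=40\,\epsilon\,\zeta\,F(V^\top x/\zeta),\tag{34}$$

where $V$ has orthonormal columns, one for each site. Its gap is at most $\Delta$, its Hessian is $\rho$-Lipschitz, and

$$\|\nabla^2f\|\le\lambda_0\sqrt{40C_1\rho\epsilon}\le L\sqrt{40C_1/C_0}.$$

Choose $C_0\ge40C_1$, and large enough that (10) implies $M\ge1$. Then (9) holds and $M\ge cn_*$.

The masses and the columns of $V$ are chosen as the method runs. A query of level $-1$ creates nothing. A query of level $j\ge0$ creates the next site, according to the following rule.

- If no block is in progress, the site is the entry of a new block.
- If the current block has interior mass below one, the site is interior and has mass $\mu_j$.
- Otherwise the site is the exit of the current block.

The new column of $V$ is chosen orthogonal to the earlier columns and to all query points so far, including the current one. Creation stops after $M$ blocks. If the method halts earlier, we create the remaining sites with interior masses $\mu_0$ and with columns also orthogonal to its output. The numbers of queries and sites are bounded independently of $d$, so all this is possible for large $d$.

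Call a term of $F$ *complete* when all its sites exist and, for a segment term, the cut that ends the segment exists too. A complete term is fully determined. We answer each query with the gradient of the sum of the complete terms, scaled as in (34).

To verify (2), call a site *old* if it was created before the current query. At the query point, all other coordinates vanish. Thus a term with no old site has zero gradient, apart from the initial term $\Upsilon(1,y_1^{\rm in})$.

Consider a query of level $j\ge0$. The site it creates completes the pending edge or $\Upsilon$ term, and ends every segment of level at most $j$ that contains an old site. At most one segment term of each level $i>j$ is therefore missing from the answer. The unscaled error is at most

$$75\sum_{i>j}\lambda_i^2\le80\lambda_{j+1}^2,\qquad\text{where }\lambda_{K+1}:=0.$$

For a query of level $-1$, one edge or $\Upsilon$ term may be missing as well, and the unscaled error is at most $C\lambda_0^2$. We take $C_1$ large enough to cover both constants. In every case the scaled error is at most $40C_1\epsilon\lambda_{j+1}^2\le C_0\epsilon\lambda_{j+1}^2$. By the definition of the level, this does not exceed the requested tolerance.

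If the output is $\epsilon$-stationary, then (33) shows that the last exit was created by a query. Each of the $M$ blocks then received interior mass at least one from queries, at a charge of at least $\Theta$ per unit of mass. The total charge is at least $M\Theta$, and (23) gives (12). ∎

#### Proof of Theorem 3

For part (a), put $w_i=(n_i/N_i)^2/\mathcal K$. The bound (11) becomes $C\sqrt{\mathcal K}\,N_i$, which is at most $N_i$ when $\mathcal K$ is small enough.

Conversely, take $p_i=\sum_{i'\le i}w_{i'}/N_{i'}$. A method that respects the budget is charged at most $\sum_iw_i=1$. Since $n_ip_i\ge w_i^{3/2}\sqrt{\mathcal K}$, Theorem 2 gives $1\ge c\sqrt{\mathcal K}$.

For part (b), the lower bound is Theorem 2 with $p_i=p(s_i)$. For the upper bound, choose $w_i$ proportional to $(n_ip(s_i))^{2/3}$, with sum one. If $i<I$, a tolerance in $[s_{i+1},s_i)$ costs at most $D^4p(s_i)$. A tolerance in $[c\epsilon,s_I)$ costs at most $D^Cp(s_I)$, because $s_I<16C_0\epsilon$. By Theorem 1, the total cost is at most a factor depending on $D$ times

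$$\sum_{i=0}^I\frac{n_i\,p(s_i)}{\sqrt{w_i}},$$

and this sum equals (13). ∎

## 4. CONCLUSIONS

For non-convex functions with Lipschitz gradient and Hessian, we have determined, up to universal constants, which budgets of inexact gradients allow a deterministic, dimension-free method to reach an $\epsilon$-stationary point. The answer is the single inequality (3). It is attained by giving the slow agent of Lookahead a gradient of its own and nesting the resulting scheme, with the slow step sizes dividing the available slack among the accuracy levels.

The lower bound uses worst-case errors, and it adapts the function to the tolerances that the method requests. It therefore does not cover randomized methods or unbiased noise. Whether either of these allows the sum in (3) to be replaced by something smaller remains open. We have not optimized the constants or tested Algorithm 1 on training tasks.
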